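\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\e{\varepsilon}
\newcommand\E{{\bf E}}
\renewcommand\P{{\bf P}}
\newcommand\K{{\bf K}}
\newcommand\one{{\bf 1}}
\newcommand\bbr{{\mathbb R}}
\newcommand\cA{{\cal A}}
\newcommand\cB{{\cal B}}
\newcommand\cE{{\cal E}}
\newcommand\cF{{\cal F}}
\newcommand\cG{{\cal G}}
\newcommand\cH{{\cal H}}
\newcommand\cN{{\cal N}}
\newcommand\cP{{\cal P}}
\newcommand\cR{{\cal R}}
\newcommand\wh{\widehat}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\ii{{\rm i}}

\title{Sequential reduction of nonparametric autoregression to regression without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

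\begin{document}
\maketitle

\begin{abstract}
We compare nonparametric autoregression with fixed design regression in the sense of Le Cam, for an arbitrary stable sequence of coefficients. For Gaussian noise, each experiment can be simulated from the other after a logarithmic change of the noise level. This compares the minimax risks for all parameter sets and all bounded losses at once. A constant level is impossible in either direction. Under a H\"older condition of any positive order, a constant level suffices for the passage to regression. We also obtain reductions for every sub-Gaussian noise density, and robust reductions which do not use the density.
\end{abstract}

{\bf AMS Subject Classification:} primary 62B15, 62G08; secondary 62M10, 62G20.

\section{Introduction}

The varying coefficient version of the first order autoregressive model is
\begin{equation}\label{model}
y_k=S(x_k)y_{k-1}+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n,
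\end{equation}
where the function $S$ is unknown and the $\xi_k$ are i.i.d.\ and centered. Its minimax theory has been built one problem at a time. Moulines, Priouret and Roueff \cite{MPR} found pointwise rates, and Arkoun \cite{Ar} studied adaptation. Arkoun and Pergamenchtchikov \cite{AP} obtained robust efficiency on weak H\"older classes and, for Gaussian noise, the adaptive rate for smoothness between one and two. They observed that their rates agree with those of regression. We ask whether this is a property of the model itself, valid for every function class and every loss.

The usual way to prove such a statement is asymptotic equivalence. For independent observations see \cite{BL,GN}, for autoregression with a nonlinear link see \cite{GNe}, and for smooth locally stationary Gaussian processes see \cite{BMR}. These results assume smoothness above $1/2$, often much more, and the standard equivalences fail at $1/2$ \cite{BZ}. For time averages of local parameters, the theory of Mies \cite{Mi} reaches smoothness above $1/4$. We know of no earlier comparison of \eqref{model} with regression for rough coefficients, or for an unknown noise law.

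The difficulty is the following. The ratio $y_k/y_{k-1}$ measures $S(x_k)$ with precision $y_{k-1}^2$. This precision can be arbitrarily small, and its law depends on the earlier coefficients. The usual statistics therefore weight $S(x_k)$ by an unknown function of $S(x_{k-1}),S(x_{k-2}),\dots$, and smoothness is used to make these weights locally constant. We construct sequential randomizations for which the mean weight is constant to high accuracy, even conditionally on all responses produced so far. The responses are then close in total variation to a regression sample with independent errors.

The table gives the noise level of the regression sample that we extract from one trajectory.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
noise in \eqref{model} & responses & arbitrary $S$ & H\"older $S$\\
\hline
Gaussian & Gaussian & $C\ln n$ & constant\\
sub-Gaussian, known & Gaussian & $n^{o(1)}$ & $n^{o(1)}$\\
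sub-Gaussian, unknown & two-valued & $n^{o(1)}$ & any $\sigma_n\to\infty$\\
\hline
\end{tabular}
\end{center}
The H\"older exponent may be any positive number. The last entry is uniform over the whole noise class of \cite{AP}. The entry to its left requires a density bounded below near the origin. For Gaussian noise we also prove the reverse comparison, with the exact order of the noise level.

Several tools come from elsewhere. The near uniformity of a Gaussian variable modulo a fine lattice is the smoothing lemma of \cite{MR}. Making a signed kernel nearly positive by enlarging the target noise is the method of \cite{LBP} for independent observations. Zeros of a Laplace transform classically give functions with zero mean under all shifts; see \cite[Lemma 6]{Xi} for a recent statistical use. Insensitivity of finite order to a preliminary estimate is the higher order orthogonality of \cite{MSZ,BJW}, and calibration on residuals appears in \cite{JMS}. Rounding to a random grid is taken from \cite{ILPS}.

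Section~\ref{Sp} describes the procedures and Section~\ref{Mr} states the results. Sections~\ref{Pi} and~\ref{Pp} study a preliminary estimator and the procedures. Section~\ref{Prf} contains the proofs, Section~\ref{Ex} gives examples, and the Appendix collects the technical lemmas.

\section{Sequential procedures}\label{Sp}

\subsection{Main conditions}

We take $y_0=0$ and write $a_k=S(x_k)$ and $\mu_k=a_ky_{k-1}$. As in \cite{AP}, for $\varsigma\ge1$ let $\cP_\varsigma$ be the class of densities $p$ such that
$$
\E\xi_1=0,\qquad \E\xi_1^2=1,\qquad \E\xi_1^{2j}\le\varsigma^j(2j-1)!!\quad(j\ge1).
$$
It contains the standard Gaussian density $p_0$. For $0<\e<1$, $0<s\le1$ and $L>0$ put
\begin{align*}
\Theta_\e&=\{S:\ \sup\nolimits_x|S(x)|\le1-\e\},\\
\Theta^s_{\e,L}&=\{S\in\Theta_\e:\ |S(x)-S(x')|\le L|x-x'|^s\ \text{for all }x,x'\}.
\end{align*}
Thus on $\Theta_\e$ the $a_k$ are arbitrary numbers in $[-1+\e,1-\e]$. The $L^q$ norms satisfy $\|y_k\|_q\le\|\xi_1\|_q/\e\le C\sqrt q$. Hence, uniformly in $k$, $S$ and $p$,
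\begin{equation}\label{tail}
\P(|y_k|>t)\le Ce^{-ct^2},\qquad \E e^{t|y_k|}\le Ce^{Ct^2}\qquad(t>0).
\end{equation}
The function $M(t)=\E e^{t\xi_1}$ is entire, and $|M(t)|\le2e^{\varsigma(\re t)^2/2}$.

Let $\cA_n(p)$ be the experiment of observing $(y_k)_{k\le n}$, with law $\P_{S,p}$. This law does not involve $a_1$. We therefore compare it with two experiments having independent observations $X_2,\dots,X_n$:
\begin{align*}
\cG_n(\sigma):&\quad X_k\sim\cN(a_k,\sigma^2),\\
\cB_n(\sigma):&\quad X_k\in\{-\sigma,\sigma\},\quad\E X_k=a_k\qquad(\sigma\ge2).
\end{align*}
The second is a regression model with bounded centered errors, and its law is denoted by ${\bf B}_{S,\sigma}$.

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency of $\cE=(P_S)$ with respect to $\cE'=(Q_S)$ is
$$
\delta(\cE,\cE';\Theta)=\inf_{\K}\,\sup_{S\in\Theta}\|\K P_S-Q_S\|,
$$
where $\K$ runs over Markov kernels.

A quantity is called {\em negligible} if it is $O(n^{-A})$ for every $A$, uniformly in $S$ and $k$. We denote by $\phi_\sigma$ the $\cN(0,\sigma^2)$ density, by $Z$ a standard Gaussian variable, and by $\Phi$ its distribution function. In both procedures below, $\cF_k$ is generated by $y_1,\dots,y_k$ and all auxiliary variables drawn up to step $k$.

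\subsection{Procedure for Gaussian noise}\label{ProcG}

Fix $d>0$ and put $\tau=\sqrt2/d$. Let $\zeta_k,\zeta_k'$ be independent auxiliary $\cN(0,1)$ variables. The procedure starts at a time $k_0$ with $b_{k_0-1}=0$. Step $k$ has three parts.
\begin{enumerate}
\item Put $z_k=y_k+\zeta_k$. If $b_{k-1}=0$, put $T_k=*$, a missing value. If $b_{k-1}=1$, put
$$
T_k=z_k/y_{k-1}+(\tau^2-2y_{k-1}^{-2})^{1/2}\zeta_k'.
$$
\item Draw $X_k$ from a law depending only on $T_k$ and $y_1,\dots,y_{k-2}$.
\item Draw a flag $b_k\in\{0,1\}$, with $b_k=0$ whenever $|y_k|\le d$.
\end{enumerate}
We shall choose the flags so that a value is missing with probability nearly $1/2$, whatever $S$ is. For this procedure $\cH_k=\cF_{k-1}\vee\sigma(z_k,T_k,X_k)$.

\subsection{Procedure for general noise}\label{ProcW}

Fix an integer $m\ge1$ and a probability measure $\lambda$ on $\bbr$. At step $k$ we use an $\cF_{k-2}$-measurable center $\wh a_k\in[-1,1]$, $\cF_{k-2}$-measurable functions $h_{k,i}(x)$, and $\cF_{k-1}$-measurable functions $w_{k,ij}(y)$, where $0\le i,j\le m$. For some constants $\eta>0$ and $B\ge1$ they satisfy
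\begin{equation}\label{cond}
\begin{gathered}
\tfrac12\le h_{k,0}\le2,\quad \int h_{k,0}\,d\lambda=1,\qquad
|h_{k,i}|\le\eta,\quad\int h_{k,i}\,d\lambda=0\quad(i\ge1),\\
w_{k,00}=1,\qquad|w_{k,ij}|\le B,\qquad48m\eta B^2\le1.
\end{gathered}
\end{equation}
The procedure carries a vector of weights $g_k=(g_{k,j})_{0\le j\le m}$, starting from $g_{k_0-1}=(1,0,\dots,0)$. After observing $y_k$, put
$$
D_{k,j}(x)=\sum_{i=0}^m h_{k,i}(x)\,g_{k-1,i}\,w_{k,ij}(y_k).
$$
Draw $X_k$ from the law $D_{k,0}\,d\lambda$, and then set
$$
g_{k,j}=D_{k,j}(X_k)/D_{k,0}(X_k).
$$
Here $\cH_k=\cF_{k-1}\vee\sigma(X_k)$. With $u_k=a_k-\wh a_k$, the accuracy of the procedure is governed by
\begin{equation}\label{Delta}
\Delta_k=\max_{i,j}\left|\E\big(y_k^jw_{k,ij}(y_k)\mid\cF_{k-1}\big)-(u_ky_{k-1})^i\right|.
\end{equation}

The {\em binary procedure} is the case where $m=1$, $\lambda$ is uniform on $\{-\sigma,\sigma\}$, and
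$$
h_{k,0}(x)=1+x\wh a_k/\sigma^2,\qquad h_{k,1}(x)=x/\sigma^2,\qquad\eta=1/\sigma.
$$

\section{Main results}\label{Mr}

\subsection{Gaussian noise}

We begin with necessary conditions. They exclude a constant noise level in both directions.

\begin{theorem}\label{T1}
There are $c,C>0$, depending only on $\e$, such that for all large $n$:

(i) if $\delta(\cG_n(\sigma),\cA_n(p_0);\Theta_\e)\le1/2$, then $\sigma\le C/\sqrt{\ln n}$;

(ii) if $\delta(\cA_n(p_0),\cG_n(\sigma);\Theta_\e)\le1/2$, then $\sigma\ge c\ln\ln n/\sqrt{\ln\ln\ln n}$.
\end{theorem}

Logarithmic factors are sufficient.

\begin{theorem}\label{T2}
Put $\sigma_n^-=\sqrt{\e/(18\ln n)}$ and $\sigma_n^+=101\ln n$. For all $n\ge3$,
$$
\delta(\cG_n(\sigma_n^-),\cA_n(p_0);\Theta_\e)\le2n^{-8},\qquad
\delta(\cA_n(p_0),\cG_n(\sigma_n^+);\Theta_\e)\le4n^{-8}.
$$
The second bound does not need stability: it holds on $\{S:\sup_x|S(x)|\le\ln n\}$.
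\end{theorem}

\begin{remark}
Take any subset of $\Theta_\e$, any decision space, and any loss with values in $[0,n^7]$. All three may depend on $n$. By Theorem~\ref{T2} the minimax risks satisfy
\begin{equation}\label{risk}
\cR(\cG_n(\sigma_n^-))-2/n\ \le\ \cR(\cA_n(p_0))\ \le\ \cR(\cG_n(\sigma_n^+))+4/n.
\end{equation}
This covers estimation in any norm, nonlinear functionals, testing and adaptation, on smooth, sparse or shape constrained classes.
\end{remark}

An arbitrarily small H\"older exponent removes the obstruction in Theorem~\ref{T1}(ii).

\begin{theorem}\label{T3}
For every $0<s\le1$ there is a constant $\sigma$, depending only on $s$, such that for all $\e$ and $L$
$$
\delta(\cA_n(p_0),\cG_n(\sigma);\Theta^s_{\e,L})=O(n^{-s/8}).
$$
\end{theorem}

\subsection{General noise and robust reduction}

The next result needs no regularity of either $S$ or $p$.

\begin{theorem}\label{T4}
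For every $p\in\cP_\varsigma$ and every $\kappa>0$, the deficiency $\delta(\cA_n(p),\cG_n(n^\kappa);\Theta_\e)$ is negligible.
\end{theorem}

In the last two theorems the kernel does not depend on $p$.

\begin{theorem}\label{T5}
Fix $s,\e,L,\varsigma$. There are constants $\sigma_0$ and $C$ such that, for all large $n$ and all $\sigma_0\le\sigma\le\sqrt n$, some Markov kernel $\K$ satisfies
$$
\sup_{S\in\Theta^s_{\e,L}}\ \sup_{p\in\cP_\varsigma}\|\K\P_{S,p}-{\bf B}_{S,\sigma}\|\le C\big(\sigma^{-1/2}+n^{-s/8}\big).
$$
\end{theorem}

\begin{theorem}\label{T6}
Fix $0<\kappa<1$. There are kernels $\K_n$, depending only on $n$ and $\kappa$, such that
$$
\sup_{S\in\Theta_\e}\|\K_n\P_{S,p}-{\bf B}_{S,n^\kappa}\|\le n^{-\kappa/2+o(1)}
$$
for all $\e$, $\varsigma$ and every $p\in\cP_\varsigma$ that is bounded away from zero near the origin.
\end{theorem}

\begin{remark}
In Theorem~\ref{T5} one may let $n\to\infty$ first and $\sigma\to\infty$ afterwards. So any rate in probability that holds on a subset of $\Theta^s_{\e,L}$ for regression with independent bounded centered errors also holds for \eqref{model}. It does so uniformly over $\cP_\varsigma$, with no logarithmic loss.
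\end{remark}

\begin{remark}
The order of $\sigma_n^-$ is optimal. We have not closed the gap between $\sigma_n^+$ and Theorem~\ref{T1}(ii). Theorems~\ref{T4} and~\ref{T6} are uniform in $S$, but we do not claim uniformity in $p$. The reductions do not preserve sharp efficiency constants.
\end{remark}

\section{Properties of the preliminary estimator}\label{Pi}

This section is used only for Theorems~\ref{T3} and~\ref{T5}. For an interval $J$ of indices, let $\wh a(J)$ be the projection onto $[-1,1]$ of
$$
\frac{\sum_{j\in J}y_jy_{j-1}}{\max\big(\sum_{j\in J}y_{j-1}^2,\ |J|/4\big)}.
$$
Put $K=\lfloor n^{s/4}\rfloor$ and
\begin{equation}\label{pilot}
\wh a_k=\wh a\big((k-2K,k-K]\big)\quad(k>2K),\qquad \tilde a=\wh a\big((0,K^2]\big).
\end{equation}

\begin{proposition}\label{Ppilot}
For every $q\ge2$, uniformly over $S\in\Theta^s_{\e,L}$ and $p\in\cP_\varsigma$,
$$
\max_{k>2K}\|\wh a_k-a_k\|_q\le C_qK^{-1/2},\qquad
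\max_{k\le3K}\|\tilde a-a_k\|_q\le C_qK^{-1}.
$$
\end{proposition}

\begin{proof}
For $j\ge1$ we have $y_j^2\ge1+(\xi_j^2-1+2\mu_j\xi_j)$. The bracket is a martingale difference with bounded moments. By Burkholder's inequality,
$$
\P\Big(\sum_Jy_{j-1}^2<|J|/4\Big)\le C_q|J|^{-q/2}.
$$
Outside this event,
$$
|\wh a(J)-a_k|\le\max_{j\in J}|a_j-a_k|+\frac4{|J|}\Big|\sum_Jy_{j-1}\xi_j\Big|.
$$
The last term has $L^q$ norm at most $C_q|J|^{-1/2}$. For both intervals in \eqref{pilot} the first term is at most $C(K^2/n)^s\le C/K$.
\end{proof}

In Theorems~\ref{T3} and~\ref{T5} we start the sequential procedure at $k_0=2K+1$ and keep its responses for $k>3K$. For $k\le3K$ we draw new independent responses from the target regression law, with $\tilde a$ in place of $a_k$.

Condition on everything else. By Pinsker's inequality, replacing these initial responses by exact independent ones costs at most $C(\sum_{k\le3K}(\tilde a-a_k)^2)^{1/2}$ in total variation, for $\sigma\ge2$. The expected cost is $O(K^{-1/2})=O(n^{-s/8})$. Hence in these two proofs it suffices to treat $k>3K$.

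\section{Properties of the sequential procedures}\label{Pp}

In both procedures $\cF_{k-1}\subset\cH_k\subset\cF_k$. So $(\cH_k)$ is a filtration, and $X_k$ is $\cH_k$-measurable. The point of this filtration is that $\cH_k$ does not reveal $y_k$.

\begin{lemma}\label{Lchain}
Let $R_k$ be the conditional law of $X_k$ given $\cH_{k-1}$, and let $Q_k$ be nonrandom laws. On any interval of indices, the distance $V$ between the law of $(X_k)$ and $\bigotimes_kQ_k$ satisfies
$$
V\le\sum_k\E\|R_k-Q_k\|,\qquad 2V^2\le\sum_k\E\chi^2(R_k,Q_k).
$$
\end{lemma}

\begin{proof}
By convexity, both right sides decrease if we condition only on the earlier responses. The first bound then follows by replacing the conditional laws by the $Q_k$ one at a time, starting with the last. The second follows from Pinsker's inequality, the chain rule for the Kullback divergence, and the bound of this divergence by $\chi^2$.
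\end{proof}

\begin{proposition}\label{PG}
For $p=p_0$, in the procedure of Section~\ref{ProcG} the conditional laws of $y_k$ and $T_{k+1}$ given $\cH_k$ are respectively
$$
\cN\big((z_k+\mu_k)/2,\,1/2\big)\qquad\text{and}\qquad
\pi_k\,\cN(a_{k+1},\tau^2)+(1-\pi_k)\,\delta_*.
$$
Here $\pi_k=\P(b_k=1\mid\cH_k)$ and $\delta_*$ is the unit mass at $*$.
\end{proposition}

\begin{proof}
Given $\cF_{k-1}$ and $z_k$, the pair $(T_k,X_k)$ is independent of $y_k$. The first assertion is therefore Gaussian conditioning. Given $\cF_k$ we have $z_{k+1}\sim\cN(a_{k+1}y_k,2)$, so $T_{k+1}\sim\cN(a_{k+1},\tau^2)$ on $\{b_k=1\}$. Conditioning on $\cH_k$ gives the second assertion.
\end{proof}

\begin{proposition}\label{PW}
Under \eqref{cond} the procedure of Section~\ref{ProcW} is well defined. For $k>k_0$ the conditional $\lambda$-density $r_k$ of $X_k$ given $\cH_{k-1}$ satisfies
$$
\Big|r_k(x)-\sum_{i=0}^mh_{k,i}(x)u_k^i\Big|\le C_m\eta B\big(\Delta_{k-1}+\E(\Delta_k\mid\cH_{k-1})\big).
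$$
\end{proposition}

\begin{proof}
We always have $g_{k-1,0}=1$. Suppose that $|g_{k-1,i}|\le12B$ for all $i$. The terms with $i\ge1$ contribute at most $12m\eta B^2\le1/4$ to $|D_{k,j}|$. Thus $D_{k,0}\ge1/4$ and $|D_{k,j}|\le3B$, which gives $|g_{k,j}|\le12B$. Also $\int D_{k,0}\,d\lambda=1$. By induction the procedure is well defined.

For fixed $x$ put
$$
\bar D_{k,j}(x)=\E\big(y_k^jD_{k,j}(x)\mid\cF_{k-1}\big),\qquad
\Lambda_k(x)=\sum_{i=0}^mh_{k,i}(x)\,u_k^i\,g_{k-1,i}\,y_{k-1}^i.
$$
By \eqref{Delta}, and since $w_{k,00}=1$,
\begin{equation}\label{Dbar}
|\bar D_{k,j}-\Lambda_k|\le3\Delta_k,\qquad|\bar D_{k,0}-\Lambda_k|\le12m\eta B\Delta_k.
\end{equation}
Bayes' formula gives
$$
\E(g_{k,j}y_k^j\mid\cH_k)=\bar D_{k,j}(X_k)/\bar D_{k,0}(X_k).
$$
The function $\Lambda_k$ does not depend on $j$, and $\bar D_{k,0}\ge1/4$. We obtain the key property
\begin{equation}\label{key}
\big|\E(g_{k,j}y_k^j\mid\cH_k)-1\big|\le24\Delta_k.
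\end{equation}

Finally, $r_k=\E(\bar D_{k,0}\mid\cH_{k-1})$, while $h_{k,i}$ and $u_k$ are $\cH_{k-1}$-measurable and $|u_k|\le2$. Apply the second bound in \eqref{Dbar}, and then \eqref{key} at time $k-1$ to each term of $\Lambda_k$ with $i\ge1$.
\end{proof}

In the binary procedure $h_{k,0}(x)+h_{k,1}(x)u_k=1+xa_k/\sigma^2\ge1/2$. This is exactly the target density. Lemma~\ref{Lchain} and Jensen's inequality show that the distance $V$ to the target, over any interval of indices $k>k_0$, satisfies
\begin{equation}\label{binary}
V^2\le\frac{CB^2}{\sigma^2}\sum_{k\ge k_0}\E\Delta_k^2,\qquad\text{provided that }\sigma\ge48B^2.
\end{equation}

\section{Proofs}\label{Prf}

\subsection{Proof of Theorem~\ref{T1}}

Put $r=1-\e$ and restrict the parameter set by taking $a_k=0$ for odd $k$. Up to ancillary observations, both experiments become products of $\lfloor n/2\rfloor$ factors, each with its own parameter $a\in[-r,r]$. The regression factor is $\cN(a,\sigma^2)$. The autoregression factor is the law $P_a$ of $(\xi_1,a\xi_1+\xi_2)$. By Lemma~\ref{Ltens}, each hypothesis gives a kernel between single factors with error at most $\epsilon=Cn^{-1/2}$ on $[-r,r]$.

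(i) Put $t^2=(\ln n)/2$. Let $\pi(a)$ be the probability that the simulated pair falls in $\{y_1>t,\ y_2>ry_1\}$. Then
\begin{align*}
\pi(r)&\ge\tfrac12\Phi(-t)-\epsilon=n^{-1/4+o(1)},\\
\pi(0)&\le\Phi(-t)\Phi(-rt)+\epsilon=n^{-(1+r^2)/4+o(1)}.
\end{align*}
Since $\pi$ is the power function of a test for $\cN(a,\sigma^2)$, the Neyman--Pearson lemma gives
$$
r/\sigma\ge\Phi^{-1}(\pi(r))-\Phi^{-1}(\pi(0))\ge\big(\sqrt{1+r^2}-1+o(1)\big)t.
$$

(ii) By adding noise we may assume $\sigma\ge2$. For $R\ge2$, considering the event $|y_1|\le1/R$ shows that $\|P_R-P_0\|\le1-c_1/R$, with an absolute $c_1>0$. Take $R=C_1\sigma\sqrt{\ln\sigma}$, with $C_1$ so large that $R\ge2$ and $2\Phi(-R/(2\sigma))\le c_1/(2R)$.

Let $T(y_1,y_2)$ be the probability that the kernel returns a value above $R/2$, and put
$$
f(a)=\int T\,dP_a-\Phi\big((a-R/2)/\sigma\big).
$$
Then $|f|\le\epsilon$ on $[-r,r]$, whereas
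\begin{equation}\label{gap}
f(0)-f(R)\ge1-2\Phi(-R/(2\sigma))-\|P_R-P_0\|\ge c_1/(2R).
\end{equation}
For complex $a$,
$$
|\phi_1(y_2-ay_1)|=\phi_1(y_2-y_1\re a)\,e^{(\im a)^2y_1^2/2}.
$$
Also $|\Phi(z)|\le e^{(\im z)^2/2}$. Hence $f$ is holomorphic and bounded by $4$ in the strip $|\im a|<1/2$.

Let $\omega$ be the harmonic measure of $[-r,r]$ in this strip slit along $[-r,r]$. Harnack's inequality along $[2,R]$ gives $\omega(R)\ge e^{-CR}$. The maximum principle for $\ln|f|$ gives $|f(R)|\le4(\epsilon/4)^{\omega(R)}$, and this number also bounds $|f(0)|$. By \eqref{gap},
$$
\ln(4/\epsilon)\le e^{CR}\ln(16R/c_1).
$$
Thus $R\ge c\ln\ln n$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{T2}}

{\em From regression to autoregression.} Let $\sigma=\sigma_n^-$. Given the regression sample and auxiliary $\cN(0,1)$ variables $\zeta_k$, put $y_1'=\zeta_1$ and
$$
y_k'=X_ky_{k-1}'+\big(1-\sigma^2(y_{k-1}')^2\big)_+^{1/2}\zeta_k.
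$$
This Markov chain has the transitions of \eqref{model} from every state of modulus at most $1/\sigma$. The two chains can be coupled until they leave this set. Since $\E y_k^2\le1/\e$, their distance is at most $2ne^{-\e/(2\sigma^2)}=2n^{-8}$.

{\em From autoregression to regression.} Use Section~\ref{ProcG} with $k_0=1$ and $4d=(\ln n)^{-1/2}$, so that $\tau^2=32\ln n$. Take
$$
b_k=\one\{\operatorname{dist}(y_k,4d\,{\mathbb Z})>d\}.
$$
By Proposition~\ref{PG}, the $j$th Fourier coefficient of the conditional density of $y_k/(4d)$ modulo one has modulus $n^{-\pi^2j^2}$. Therefore
$$
|\pi_k-1/2|\le\sum_{j\ge1}n^{-\pi^2j^2}\le2n^{-9}.
$$

It remains to fill in the missing values. Put $\sigma_1^2=(\sigma_n^+)^2-\tau^2$, so that $\sigma_1\ge100\ln n$. Let $\nu$ be the density $\phi_{\sigma_1}$ conditioned on $[-\sigma_1,\sigma_1]$. Then $\nu\le\frac32\phi_{\sigma_1}$. For $|t|\le\sigma_1/4$ and $|x|\le\sigma_1$,
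$$
\phi_{\sigma_1}(x-t)/\phi_{\sigma_1}(x)\ge e^{-9/32}>3/4.
$$
So $2\phi_{\sigma_1}(\cdot-t)-\nu$ is a probability density for such $t$. Draw $X_k$ from it when $T_k=t$ with $|t|\le\sigma_1/4$, and from $\nu$ in all other cases.

For $T\sim\cN(a,\tau^2)$ we have the identity
$$
\tfrac12\nu(x)+\tfrac12\E\big(2\phi_{\sigma_1}(x-T)-\nu(x)\big)=\phi_{\sigma_n^+}(x-a).
$$
Using $\nu$ when $|T|>\sigma_1/4$ changes this law by at most $\P(|T|>\sigma_1/4)$. For $|a|\le\ln n$ this probability is at most $2\exp\{-(24\ln n)^2/(64\ln n)\}=2n^{-9}$. Thus each term of the first bound in Lemma~\ref{Lchain} is at most $4n^{-9}$. \qed

\subsection{Proof of Theorem~\ref{T3}}

Fix an integer $m\ge8/s$. Take $\epsilon_m$ from Lemma~\ref{Lpsi} and $\varrho$ from Lemma~\ref{Lfill}. Use Section~\ref{ProcG} with $d=\epsilon_m/2$, and put $\sigma=\tau\varrho$. Let $\wh a_k$ be given by \eqref{pilot}, and let $u_k=a_k-\wh a_k$.

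To define the flags, put
$$
c_k=(z_k+\wh a_ky_{k-1})/2,\qquad\chi_k(z)=\one\{|c_k+z/\sqrt2|>d\}.
$$
The Gaussian measure of $\{\chi_k=0\}$ is at most $2d=\epsilon_m$. Let $\psi_k$ be the function given by Lemma~\ref{Lpsi} for $\chi_k$. Set $b_k=1$ with probability $\frac12\psi_k(\sqrt2(y_k-c_k))$. This probability vanishes when $|y_k|\le d$.

By Proposition~\ref{PG}, given $\cH_k$ the variable $\sqrt2(y_k-c_k)$ has law $\cN(u_ky_{k-1}/\sqrt2,1)$. Hence
$$
|\pi_k-1/2|\le C|u_ky_{k-1}|^{m+1}.
$$

To define $X_k$, apply the kernel of Lemma~\ref{Lfill} to $(T_k-\wh a_k)/\tau$, or to $*$ if $T_k=*$. Multiply the result by $\tau$ and add $\wh a_k$. Since $\wh a_k$ is $\cH_{k-1}$-measurable, Proposition~\ref{PG} gives
$$
\|R_k-\cN(a_k,\sigma^2)\|\le|\pi_{k-1}-1/2|+C|u_k|^{m+1}.
$$
By Proposition~\ref{Ppilot} and \eqref{tail}, the expectations sum over $k>3K$ to $O(nK^{-(m+1)/2})=O(K^{-1/2})$. Lemma~\ref{Lchain} completes the proof. \qed

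\subsection{Proof of Theorem~\ref{T4}}

Fix $m$ and put $\sigma=n^\kappa$. Constants may depend on $p$ and $m$. We use Section~\ref{ProcW} with $k_0=1$, $\wh a_k=0$ and $\lambda=\cN(0,\sigma^2)$.

{\em The functions $w_{ij}$.} The map $f\mapsto\E f(\cdot+\xi_1)$ is triangular on polynomials, with unit diagonal. So there are polynomials $A_i$ with $\E A_i(\mu+\xi_1)=\mu^i$.

If $M$ has infinitely many zeros, let $t_1,\dots,t_m$ be distinct zeros. Otherwise put $t_l=\ii l\ln n$. By Lemma~\ref{Lzero}, in both cases $\E e^{t_l(\mu+\xi_1)}$ is negligible, uniformly in $\mu\in\bbr$.

For $0\le i\le m$ solve the Vandermonde system
$$
\sum_{l=1}^mc_{il}t_l^j=A_i^{(j)}(0),\qquad0\le j<m.
$$
The solutions are bounded in $n$. Put $w^*_{i0}=A_i$ and
$$
w^*_{ij}(y)=y^{-j}\Big(A_i(y)-\re\sum_{l=1}^mc_{il}e^{t_ly}\Big),\qquad1\le j\le m.
$$
The bracket vanishes to order $m$ at the origin. Hence
$$
|w^*_{ij}(y)|\le C(\ln n)^me^{C|y|}.
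$$
Moreover, $\E(y_k^jw^*_{ij}(y_k)\mid\cF_{k-1})-\mu_k^i$ is negligible.

For $(i,j)\ne(0,0)$ let $w_{k,ij}=w^*_{ij}\one\{|y|\le(\ln n)^{2/3}\}$. These functions are bounded by $B=n^{o(1)}$. By \eqref{tail} and the Cauchy--Schwarz inequality, $\E\Delta_k$ is negligible.

{\em The functions $h_i$.} In terms of the monic Hermite polynomials $H_i$,
$$
\frac{\phi_\sigma(x-a)}{\phi_\sigma(x)}=\sum_{i\ge0}a^i\,\frac{H_i(x/\sigma)}{i!\,\sigma^i}.
$$
For $|a|\le1$ the part with $i>m$ has $L^2(\lambda)$ norm at most $C\sigma^{-m-1}$. Put $h_{k,0}=1$. For $1\le i\le m$, obtain $h_{k,i}$ by multiplying the coefficient of $a^i$ by $\one\{|x|\le\sigma\ln n\}$ and subtracting the $\lambda$-mean. This change is negligible in $L^1(\lambda)$.

We may take $\eta=C(\ln n)^m/\sigma$, so \eqref{cond} holds for large $n$. Proposition~\ref{PW} and the first bound in Lemma~\ref{Lchain} show that the deficiency is $O(n^{1-(m+1)\kappa})$. Since $m$ is arbitrary, the theorem follows. \qed

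\subsection{Proof of Theorem~\ref{T5}}

We use the binary procedure with the centers \eqref{pilot}. Fix an integer $q\ge8/s$ and put
$$
\rho=K^{-1/2},\qquad v_k=u_ky_{k-1},\qquad e_k=y_k-\wh a_ky_{k-1}=v_k+\xi_k.
$$
Proposition~\ref{Ppilot} gives $\|v_k\|_r\le C_r\rho$ for every $r$. Constants below do not depend on $S$, $p$, $n$ or $\sigma$.

{\em Step 1. Weights from a calibration.} Let $W$ be the space of Lemma~\ref{Ldict}. Let $W'$ be the span of the derivatives of orders $0,\dots,q$ of the functions $f(e)$ and $ef(e)$, $f\in W$. A {\em calibration} is a linear functional $\vartheta$ on $W'$, identified with a vector by a fixed basis. It will play the role of the noise law.

Call $\vartheta$ {\em admissible} if the conclusion of Lemma~\ref{Ldict} holds with $\vartheta$ in place of integration against $p$, and with $c_*/2$ in place of $c_*$. Every $\vartheta$ within a fixed positive distance of the functional defined by some $p\in\cP_\varsigma$ is admissible.

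For admissible $\vartheta$, $\mu\in\bbr$ and $(i,j)\in\{(0,1),(1,0),(1,1)\}$, let $f_{ij}\in W$ be the solution of least norm of
\begin{equation}\label{calib}
\vartheta(F^{(l)})=\one\{l=i\},\quad0\le l\le q,\qquad\text{where }F(e)=(\mu+e)^jf_{ij}(e).
\end{equation}
Its norm is at most $C(1+|\mu|)^{-j}$. Hence $f_{ij}$, $F$ and each derivative of $F$ are bounded uniformly in $\mu$. Put
$$
w_{k,ij}(y)=f_{ij}(y-\mu),\qquad\text{with }\mu=\wh a_ky_{k-1}.
$$
Then $B$ is a constant, and we take $\sigma_0=48B^2$.

{\em Step 2. The empirical calibration.} Define
$$
\wh\vartheta(f)=\frac1{n-2K}\sum_{k>2K}f(e_k),\qquad\vartheta_0=\E\wh\vartheta.
$$
Since $v_k$ is independent of $\xi_k$, we have $\vartheta_0(f)=\E f(\xi_1+\zeta)$. Here $\zeta$ is independent of $\xi_1$, and its law is the average of the laws of the $v_k$. In particular $\|\zeta\|_r\le C_r\rho$, and $\vartheta_0$ is within $C\rho$ of the functional defined by $p$. As $u_k$ is bounded and depends only on $y_1,\dots,y_{k-K}$,
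$$
|\E\zeta|\le C(1-\e)^{K-1}\le C/n.
$$

We claim that
\begin{equation}\label{ES}
\E|\wh\vartheta-\vartheta_0|^2\le C/n.
\end{equation}
Replace one $\xi_i$ by an independent copy, and mark the new variables by primes. Stability gives $\sum_k\|y_k-y_k'\|_8\le C$. The estimator $\wh a_k$ is a Lipschitz function of the averages of $y_jy_{j-1}$ and $y_{j-1}^2$ over its window. Each index has weight $1/K$ in at most $K$ windows. Therefore $\sum_k\|\wh a_k-\wh a_k'\|_4\le C$, and then $\sum_k\|e_k-e_k'\|_2\le C$. The functions in $W'$ are Lipschitz, so the Efron--Stein inequality gives \eqref{ES}.

{\em Step 3. The residual law can replace the noise law.} Put $\omega=\sqrt{\sigma/n}$, so that $n^{-1/2}\le\omega\le n^{-1/4}$. Let $\vartheta$ be nonrandom, with $|\vartheta-\vartheta_0|\le C\omega$. It is admissible for large $n$. For $F$ as in \eqref{calib}, put
$$
G(v)=\E F(v+\xi_1)-v^i.
$$
Since $i\le1$, equation \eqref{calib} and the bound on $\E\zeta$ give $|\E G^{(l)}(\zeta)|\le C\omega$ for $0\le l\le q$. The derivative $G^{(q+1)}$ is bounded, so
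$$
\E G^{(l)}(\zeta)=G^{(l)}(0)+\sum_{r=1}^{q-l}G^{(l+r)}(0)\frac{\E\zeta^r}{r!}+O(\rho^{q+1-l}).
$$
Downward induction on $l$ gives $|G^{(l)}(0)|\le C(\omega+\rho^{q+1-l})$. By Taylor's formula,
$$
|G(v)|\le C\omega(1+|v|)^q+C(\rho+|v|)^{q+1},
$$
uniformly in $\mu$.

The variable $\Delta_k$ is the largest of the three values $|G(v_k)|$. As $\rho^q\le C/n$, we get $\E\Delta_k^2\le C\omega^2$. By \eqref{binary}, the procedure run with $\vartheta$ has error at most $C\sqrt n\,\omega/\sigma=C\sigma^{-1/2}$.

{\em Step 4. Removing the dependence on the data.} Let $U$ be an independent vector, uniform on the unit cube. Define, coordinatewise,
$$
[\vartheta]_U=\omega\big(\lfloor\vartheta/\omega-U\rfloor+U\big).
$$
Our kernel runs the procedure with $[\wh\vartheta]_U$, and returns a fixed vector if this calibration is not admissible. It uses neither $S$ nor $p$. By \eqref{ES},
$$
\P\big([\wh\vartheta]_U\ne[\vartheta_0]_U\big)\le C\,\E|\wh\vartheta-\vartheta_0|/\omega\le C\sigma^{-1/2}.
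$$
Outside this event the output agrees with that of the procedure run with $[\vartheta_0]_U$ and the same auxiliary variables. Given $U$, the latter calibration is nonrandom, so Step 3 applies. Adding the cost of the initial segment from Section~\ref{Pi} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{T6}}

We use the binary procedure with $\sigma=n^\kappa$, $k_0=1$ and $\wh a_k=0$. For complex $t$ consider
\begin{equation}\label{wt}
w_{10}(y)=y,\qquad w_{11}(y)=1,\qquad w_{01}(y)=(1-\re e^{ty})/y.
\end{equation}
For these functions the quantity \eqref{Delta} is at most $|M(t)e^{t\mu_k}|$. So it is enough to learn an approximate zero of $M$. We do this from the times when the process is near the origin.

Put $d=1/(4\ln n)$, $I_j=\one\{|y_j|\le d\}$ and
$$
\Omega_n=\{t:\ |\re t|\le\ln\ln n,\ |\im t|\le\ln n\}.
$$
Let $t_k$ be a measurable minimizer over $\Omega_n$ of $|\sum_{1\le j<k}I_{j-1}e^{ty_j}|$. At step $k$ use the functions \eqref{wt} with $t=t_k$, multiplied by $\one\{|y|\le(\ln n)^{2/3}\}$. Then $B=n^{o(1)}$. By \eqref{tail}, up to a negligible term,
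\begin{equation}\label{DM}
\|\Delta_k\|_2\le n^{o(1)}\|M(t_k)\|_4.
\end{equation}
Note that $\sup_{\Omega_n}|M|=n^{o(1)}$, and that $\inf_{\Omega_n}|M|$ is negligible by Lemma~\ref{Lzero}.

Put $N_k=\sum_{j<k}I_{j-1}$ and write
$$
\sum_{j<k}I_{j-1}e^{ty_j}=M(t)\sum_{j<k}I_{j-1}e^{t\mu_j}+U_k(t).
$$
If $I_{j-1}=1$ and $t\in\Omega_n$, then $|e^{t\mu_j}-1|\le1/2$. So the sum multiplying $M(t)$ has modulus between $N_k/2$ and $2N_k$. The definition of $t_k$ gives
\begin{equation}\label{Mt}
|M(t_k)|\le4\inf_{\Omega_n}|M|+\frac4{N_k}\sup_{\Omega_n}|U_k|.
\end{equation}
For fixed $t$, the sequence $U_k(t)$ is a martingale. Burkholder's inequality gives $\|U_k(t)\|_4\le n^{o(1)}\sqrt k$ on the unit neighborhood of $\Omega_n$. Since $U_k$ is entire, $\sup_{\Omega_n}|U_k|^4$ is at most the area integral of $|U_k|^4$ over this neighborhood. Hence $\|\sup_{\Omega_n}|U_k|\|_4\le n^{o(1)}\sqrt k$.

It remains to bound $N_k$ from below. Let $p\ge b>0$ on $[-b,b]$. Choose an integer $j_*=O(\ln\ln n)$ with $(1-\e)^{j_*-1}\ln n\le b/4$. Suppose that $|y_j|\le\ln n$ and that the next $j_*-1$ innovations have modulus at most $\e b/4$. Then $|y_{j+j_*-1}|\le b/2$. For large $n$, the following step lands in $[-d,d]$ with probability at least $2db$. Thus
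$$
\P(I_{j+j_*}=1\mid\cF_j)\ge(\ln n)^{-C}\qquad\text{on }\{|y_j|\le\ln n\}.
$$
Split time into blocks of length $j_*$. Call a block successful if it ends in $[-d,d]$ or starts outside $[-\ln n,\ln n]$. The number of successes stochastically dominates a binomial variable with success probability $(\ln n)^{-C}$. By Chernoff's bound and \eqref{tail}, outside an event of negligible probability,
$$
N_k\ge k(\ln n)^{-C'}\qquad\text{for all }n^\kappa\le k\le n.
$$

Now \eqref{DM} and \eqref{Mt} give $\E\Delta_k^2\le n^{o(1)}/k$ for $k\ge n^\kappa$. For smaller $k$, \eqref{DM} gives $\E\Delta_k^2\le n^{o(1)}$. By \eqref{binary}, the squared distance to the target is at most $n^{-\kappa+o(1)}$. \qed

\section{Examples}\label{Ex}

\subsection{An exact reduction for bounded noise}

Let $p$ have compact support. Then $M$ has a zero $t$, since otherwise Hadamard's theorem would make the noise degenerate. For uniform noise one may take $t=\ii\pi/\sqrt3$.

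On $\Theta_\e$ the process stays in a fixed bounded interval, where the functions \eqref{wt} are bounded. They give $\Delta_k=0$. By \eqref{binary} there is a constant $\sigma=\sigma(p,\e)$ such that
$$
\delta(\cA_n(p),\cB_n(\sigma);\Theta_\e)=0\qquad\text{for every }n\ge2.
$$
So one trajectory yields exactly independent, bounded and unbiased observations of all the coefficients $a_2,\dots,a_n$.

\subsection{Weak H\"older classes}

Fix $z_0\in(0,1)$ and $\beta>0$. Put $h=n^{-1/(2\beta+1)}$ and $J=\{k\ge2:|x_k-z_0|\le h\}$. The discrete form of the weak H\"older condition of \cite{AP}, with constant one, is
$$
\Big|\frac1{|J|}\sum_{k\in J}S(x_k)-S(z_0)\Big|\le h^\beta.
$$
Let $\bar X$ be the mean over $J$ of the responses from Theorem~\ref{T5}. By Chebyshev's inequality, for $t\ge2$,
$$
\P_{S,p}\big(n^{\beta/(2\beta+1)}|\bar X-S(z_0)|>t\big)\le C\big(\sigma^2t^{-2}+\sigma^{-1/2}+n^{-s/8}\big).
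$$
This is uniform over $p\in\cP_\varsigma$ and over such $S$ in $\Theta^s_{\e,L}$. Thus the robust rate, obtained in \cite{AP} for $1<\beta<2$ and Lipschitz $S$, holds in probability for all $\beta>0$ and $s>0$.

\subsection{Adaptive estimation}

The kernel of Theorem~\ref{T5} uses the smoothness of $S$ only through a lower bound $s$. Lepskii's procedure \cite{Le} needs only sub-Gaussian bounds for linear statistics, which Hoeffding's inequality supplies in $\cB_n(\sigma)$. Hence the adaptive rate $(\ln n/n)^{\beta/(2\beta+1)}$, proved in \cite{AP} for Gaussian noise, holds in probability uniformly over $\cP_\varsigma$.

\section{Appendix}

\subsection{Products of experiments}

We use Le Cam's randomization criterion \cite[Chapter 2]{LC} in the following form. For dominated experiments on Euclidean spaces, $\delta(\cE,\cE')$ is the supremum of the Bayes risk in $\cE$ minus the Bayes risk in $\cE'$. The supremum is over finitely supported priors, finite decision sets and losses with values in $[0,1]$.

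\begin{lemma}\label{Ltens}
Let $\cE^N$ and $\cE'^N$ be products of $N$ copies of such experiments, with a separate parameter in each factor. If $\delta=\delta(\cE,\cE')>0$, then
$$
\delta(\cE^N,\cE'^N)\ge1-144/(N\delta^2).
$$
\end{lemma}

\begin{proof}
Choose a decision problem whose Bayes risks satisfy $R-R'\ge d=\delta/2$. Use the product prior and the sum of the $N$ losses. By Chebyshev's inequality, the coordinatewise Bayes rule in $\cE'^N$ has total loss above $N(R'+d/2)$ with probability at most $4/(Nd^2)$.

Consider any randomized rule in $\cE^N$. Given the data and the decisions, the $N$ losses are independent. Their conditional means are at least the minimal posterior risks, which are i.i.d.\ with mean $R$. Two applications of Chebyshev's inequality show that the total loss is at most $N(R-d/2)$ with probability at most $32/(Nd^2)$.

Apply this to any kernel followed by the first rule. Since $R'+d/2\le R-d/2$, the kernel has error at least $1-36/(Nd^2)$.
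\end{proof}

\subsection{Gaussian weights of finite order}

\begin{lemma}\label{Lpsi}
For each $m$ there are $\epsilon_m\in(0,1)$ and $C_m$ with the following property. If $\chi:\bbr\to[0,1]$ is measurable and $\E(1-\chi(Z))\le\epsilon_m$, then some function $\psi$ satisfies
$$
0\le\psi\le2\chi,\qquad|\E\psi(v+Z)-1|\le C_m|v|^{m+1}\quad(v\in\bbr).
$$
If $\chi$ is continuous, so is $\psi$.
\end{lemma}

\begin{proof}
Put $b(z)=(1-z^2)_+$ and $\psi=\chi(1+bQ)$. Here $Q$ is the polynomial of degree at most $m$ which solves
$$
\E\,\chi(Z)b(Z)Q(Z)Z^i=\E(1-\chi(Z))Z^i,\qquad0\le i\le m.
$$
The matrix of this system is entrywise within $\epsilon_m$ of the positive definite matrix $(\E b(Z)Z^{i+j})$. The right side is $O(\sqrt{\epsilon_m})$. For small $\epsilon_m$ the solution is therefore unique and satisfies $|bQ|\le1$.

We have $\E\psi(Z)Z^i=\E Z^i$ for $i\le m$. So $\Psi(v)=\E\psi(v+Z)$ satisfies $\Psi^{(i)}(0)=\E\psi(Z)H_i(Z)=\one\{i=0\}$ for $i\le m$. Also $|\Psi^{(m+1)}|\le2\E|H_{m+1}(Z)|$. Taylor's formula completes the proof.
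\end{proof}

\begin{lemma}\label{Lfill}
For each $m$ there are $\varrho\ge2$ and a Markov kernel $\K$ from $\bbr\cup\{*\}$ to $\bbr$ such that, for all real $\theta$,
$$
\big\|\K\big(\tfrac12\cN(\theta,1)+\tfrac12\delta_*\big)-\cN(\theta,\varrho^2)\big\|\le C_m|\theta|^{m+1}.
$$
\end{lemma}

\begin{proof}
Take a continuous $\psi$ with compact support from Lemma~\ref{Lpsi}, and let $\Psi(v)=\E\psi(v+Z)$. Put $\gamma=(1-\varrho^{-2})^{1/2}$ and
$$
f(x,t)=\phi_{\gamma\varrho}(x-t)\,\psi\Big(\frac{t-x/\varrho^2}\gamma\Big),\qquad
\bar f(t)=\int f(x,t)\,dx=\E\psi(\gamma t-Z/\varrho).
$$
Gaussian conditioning gives
$$
\phi_1(t-\theta)\phi_{\gamma\varrho}(x-t)=\phi_\varrho(x-\theta)\,\phi_\gamma(t-x/\varrho^2-\gamma^2\theta).
$$
Consequently $\int f(x,t)\phi_1(t-\theta)\,dt=\Psi(\gamma\theta)\phi_\varrho(x-\theta)$.

Let $\nu$ be $\phi_\varrho$ conditioned on $|x|\le2\varrho$, an event of probability $c_2>0.95$. Define the densities of the kernel by
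$$
\K(x\mid*)=\nu(x),\qquad\K(x\mid t)=2f(x,t)+(1-2\bar f(t))\nu(x).
$$
Both integrate to one. The output density is
$$
\Psi(\gamma\theta)\phi_\varrho(x-\theta)+(1-\Psi(\gamma\theta))\nu(x),
$$
which has the required accuracy.

Positivity needs checking only when $|x|\le2\varrho$ and $\bar f(t)>1/2$. As $\varrho\to\infty$, $\bar f\to\psi$ uniformly on $\bbr$. So for large $\varrho$ such $t$ lie in the support of $\psi$. Uniformly over these $x$ and $t$,
$$
\K(x\mid t)/\phi_\varrho(x)=2\psi(t)+(1-2\psi(t))/c_2+o(1)\ge4-3/c_2+o(1).
$$
This is positive for large $\varrho$.
\end{proof}

\subsection{Properties of the class $\cP_\varsigma$}

\begin{lemma}\label{Lzero}
For each $p\in\cP_\varsigma$, either $M$ has infinitely many zeros, or there are $c,C>0$ such that $|M(\ii t)|\le Ce^{-ct^2}$ for all real $t$.
\end{lemma}

\begin{proof}
The function $M$ has order at most two and is positive on $\bbr$. Suppose it has finitely many zeros. Hadamard's theorem gives $M(t)=Q(t)e^{\alpha t^2+\beta t}$, with a real polynomial $Q$ and real $\alpha,\beta$. Since $|M(\ii t)|\le1$, we have $\alpha\ge0$. If $\alpha=0$, the same bound forces $Q$ to be constant, which contradicts $\operatorname{Var}\xi_1=1$. So $\alpha>0$.
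\end{proof}

\begin{lemma}\label{Ldict}
For each $q$ and $\varsigma$ there are $c_*>0$ and a finite dimensional space $W\subset C_c^\infty(\bbr)$, with a Euclidean norm, having the following property. For all $p\in\cP_\varsigma$ and all $\ell(e)=\alpha+\beta e$ with $\alpha^2+\beta^2=1$, the map
$$
W\to\bbr^{q+1},\qquad f\mapsto\Big(\int(\ell f)^{(l)}(e)\,p(e)\,de\Big)_{0\le l\le q},
$$
is onto, and its $q+1$ singular values are at least $c_*$.
\end{lemma}

\begin{proof}
The weak closure of $\cP_\varsigma$ is compact. Each law $P$ in it has variance one and an entire characteristic function $\wh P$.

Fix such a $P$ and some $\ell$, and suppose that the map is not onto even from $C_c^\infty(\bbr)$. Then a nontrivial linear combination $T$ of the distributional derivatives $P,P',\dots,P^{(q)}$ satisfies $\ell T=0$. So the support of $T$ is contained in a single point $e_0$. Taking Fourier transforms gives
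$$
Q(t)\wh P(t)=Q_1(t)e^{\ii te_0}
$$
with polynomials $Q\ne0$ and $Q_1$. The function $e^{-\ii te_0}\wh P(t)$ is rational, entire and bounded on $\bbr$. It is therefore constant. This makes $P$ a point mass, a contradiction.

Thus for each pair $(P,\ell)$ the map is onto from some finite dimensional subspace. By continuity the same subspace serves in a neighborhood of the pair. Take a finite subcover and let $W$ be the sum of its subspaces. The least singular value is then continuous and positive on a compact set.
\end{proof}

\end{document}
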